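# THE WORST-CASE CONVERGENCE RATE OF THE EDIIS ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In its residual-minimizing form, EDIIS($m$) is Anderson acceleration of depth $m$ with nonnegative coefficients. Chen and Kelley proved that it converges for every contraction with constant $c$, with r-factor at most $c^{1/(m+1)}$. Their proof makes no use of the minimization. We ask how much the minimization improves the worst case. Let $R_m(c)$ be the supremum of the r-factor over $c$-contractions of Euclidean spaces of all finite dimensions. We prove that $R_m(c)^{m+1}\to c$ as $m\to\infty$ for each fixed $c$, so the Chen–Kelley bound is asymptotically exact. The maps in this construction are piecewise linear, their dimension is $m+O(\log^6m)$, and the minimizing coefficients are unique at every step. For all $m\ge1$ and $0<c<1$ we also prove that $c/100\le R_m(c)^m\le5c$ and that $R_m(c)\ge c^{K/(m+1)}$ with an absolute constant $K$.

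**Key words.** nonlinear equations, Anderson acceleration, EDIIS, nonsmooth contractions, lower bounds

**AMS subject classifications.** 65H10, 47H09

## 1. Introduction.

This paper determines how slowly the EDIIS algorithm can converge on a contraction. EDIIS was introduced for electronic structure computations in [10] as a more robust relative of Anderson acceleration [1]. We study the residual-minimizing form analyzed by Chen and Kelley [5].

The rest of this section describes the algorithm, the known theory, and our results. The proofs are in section 2. Section 3 gives a small example that can be checked by hand.

Norms are Euclidean and arithmetic is exact. A *$c$-contraction* is a map $G:\mathbb R^N\to\mathbb R^N$ with Lipschitz constant at most $c\in(0,1)$. We write $u^*$ for its fixed point, $e_k=u_k-u^*$ for the errors, and $F_k=G(u_k)-u_k$ for the residuals. The *r-factor* of an iteration is $\limsup_k\|e_k\|^{1/k}$. A map is *piecewise linear* if it is continuous and is linear on each of finitely many polyhedral cones that cover the space. Rays start at the origin.

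**Algorithm 1.1** (EDIIS($m$)). Given $u_0$, for $k=0,1,\ldots$ let $W_k=\{\max(0,k-m),\ldots,k\}$, find a solution $\alpha^k$ of

$$\text{Minimize }\Big\|\sum_{j\in W_k}\alpha_jF_j\Big\|\ \text{ subject to }\sum_{j\in W_k}\alpha_j=1,\quad\alpha_j\ge0,\tag{1.1}$$

and set $u_{k+1}=\sum_{j\in W_k}\alpha_j^kG(u_j)$.

We call $W_k$ the *window* at step $k$.

### 1.1. Convergence theory.

The global result of Chen and Kelley [5, Theorem 2.1] is

$$\|e_k\|\le c^{k/(m+1)}\|e_0\|.\tag{1.2}$$

They describe this estimate as very pessimistic. When $G$ is continuously differentiable they improve the r-factor to $c$, the rate guaranteed for Picard iteration [5, Theorem 2.2]. This sharpens the local theory of Toth and Kelley [13].

Later work weakened the smoothness assumption in special cases. Bian, Chen, and Kelley [3] treat smooth maps with a small Lipschitz perturbation. They also obtain the q-factor $(3c-c^2)/(1-c)$ for general contractions when $m=1$ and $c<2-\sqrt3$. Bian and Chen [2] improve the depth-one factor for composite max problems, and handle larger depths by smoothing the map. Bian and Li [4] obtain the r-factor $c$ for a safeguarded method, assuming bounded coefficients and differentiability at $u^*$. For general contractions and $m\ge2$, we know of no upper bound for EDIIS better than (1.2), and no lower bound better than the trivial one, $c$.

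There are negative results for Anderson acceleration without the sign constraint. Mai and Johansson [11] show that it can approach a cycle at depth one. Quartz, Liu, and De Sterck [12] show that it can diverge on smooth contractions for every $m\ge2$ and every $c$. As in [12], our main constructions use combinations of residuals that cancel away from the solution. Divergence is excluded for EDIIS by (1.2), so the issue here is the rate.

### 1.2. The worst-case rate.

The estimate (1.2) holds for any convex coefficients. Its r-factor is attained by taking $G(u)=cu$ and always putting all the weight on the oldest iterate. We ask whether solving (1.1) gives a substantially better guarantee than this worst possible rule.

Let $R_m(c)$ be the supremum of the r-factors of Algorithm 1.1 over all $N$, all $c$-contractions of $\mathbb R^N$, all $u_0$, and all choices of minimizers. We prove

$$\lim_{m\to\infty}R_m(c)^{m+1}=c\quad\text{for each fixed }c,\tag{1.3}$$

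and, for all $m\ge1$ and $0<c<1$,

$$(c/100)^{1/m}\le R_m(c)\le(5c)^{1/m},\tag{1.4}$$

$$c^{K/(m+1)}\le R_m(c)\le c^{1/(m+1)},\tag{1.5}$$

where $K$ is an absolute constant. Every lower bound comes from iterations in which (1.1) has a unique solution at every step. The bounds therefore hold for every exact solver of (1.1).

By (1.3), the answer to our question is no when the depth is large. EDIIS($m$) can need $(1-o(1))(m+1)$ times as many iterations per digit as Picard iteration. This happens for piecewise linear maps, and hence, by scaling, for initial iterates arbitrarily near the solution. By (1.4), the minimization does improve the exponent as $c\to0$, from $1/(m+1)$ to exactly $1/m$. By (1.5), a slowdown proportional to $m$ persists uniformly as $c\to1$.

## 2. Convergence results.

We first develop a way to control the solution of (1.1), and then prove (1.3), (1.4), and (1.5) in turn.

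We use two standard facts. Kirszbraun's theorem [9] says that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant. Also, if a convex combination $h$ of the residuals in the window satisfies

$$\langle F_j-h,h\rangle\ge0\quad\text{for all }j\in W_k,\tag{2.1}$$

then $h$ is the point of least norm in their convex hull. In that case every solution of (1.1) vanishes at the indices where (2.1) is strict.

### 2.1. Prescribing the iteration.

**Lemma 2.1.** (a) *Arbitrary vector values at finitely many points on distinct rays of $\mathbb R^d$ can be interpolated by a piecewise linear map. For fixed points, its Lipschitz constant tends to zero with the values.*

(b) *A positively homogeneous map from a finite union of rays of $\mathbb R^d$ into $\mathbb R^d$, with Lipschitz constant less than $c$, has a piecewise linear extension with Lipschitz constant less than $c$.*

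*Proof.* (a) Let the points be $x_i$, and let $\Pi_i$ be the orthogonal projection onto $x_i^\perp$. For large $M$, the function

$$\max\{0,\ \langle x,x_i\rangle/\|x_i\|^2-M\|\Pi_ix\|_1\}$$

equals one at $x_i$ and zero at the other points. Multiply these functions by the prescribed values and add.

(b) Let $c'<c$ be the Lipschitz constant and let $H_1$ be a Kirszbraun extension. The averages

$$\bar H_T(x)=\frac1T\int_0^Te^{-t}H_1(e^tx)\,dt$$

are $c'$-Lipschitz extensions, and $\|\bar H_T(e^sx)-e^s\bar H_T(x)\|\le2|s|e^s\|x\|/T$. By the Arzelà–Ascoli theorem, a subsequence converges as $T\to\infty$ to a positively homogeneous $c'$-Lipschitz extension $H_2$.

Put $H_3(x)=\int H_2(Mx)\omega(M)\,dM$, where $\omega$ is a smooth probability density supported on the matrices with $\|M-I\|\le\eta$. Then $H_3$ is positively homogeneous and $(1+\eta)c'$-Lipschitz, and $\|H_3(x)-H_2(x)\|\le\eta\|x\|$. It is smooth away from zero, because a change of variables moves the dependence on $x$ into $\omega$.

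Take the standard uniform triangulation of $[-1,1]^d$ with mesh size $h$. Let $H_4$ be linear on the cone over each boundary simplex and agree with $H_3$ at the vertices. Let $B$ be its matrix on one such cone, with vertex $x$ and other vertices $x'$. Euler's identity and Taylor's theorem give

$$Bx=H_3'(x)x,\qquad B(x'-x)=H_3'(x)(x'-x)+O(h^2).$$

The vectors $x$ and $(x'-x)/h$ form a basis with uniformly bounded condition number, so $B=H_3'(x)+O(h)$. Hence $H_4$ has Lipschitz constant at most $(1+\eta)c'+O(h)$. Choose $\eta$ and then $h$ small, and use (a) to correct the small errors on the given rays. ∎

The next lemma shows that the newest residual can dictate all the coefficients. It is an inverse construction in the spirit of that of Greenbaum, Pták, and Strakoš for GMRES [6].

**Lemma 2.2.** *Let $\phi_0,\ldots,\phi_{m-1}\in\mathbb R^{m+1}$ be linearly independent, and let $\sum_{j=0}^m\alpha_j=1$ with $\alpha_m>0$. There is $\phi_m$ such that $\phi_0,\ldots,\phi_m$ are linearly independent and $\alpha$ is the unique minimizer of $\|\sum_j\beta_j\phi_j\|$ subject to $\sum_j\beta_j=1$.*

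*Proof.* Choose $\lambda$ outside the span of the given vectors with $\langle\lambda,\phi_j\rangle=1$ for $j<m$. Define $\phi_m$ by

$$\sum_{j=0}^m\alpha_j\phi_j=\lambda/\|\lambda\|^2.$$

Then $\phi_m$ is outside that span and $\langle\lambda,\phi_m\rangle=1$. All affine combinations therefore lie in the hyperplane $\langle\lambda,\cdot\rangle=1$, whose point of least norm is $\lambda/\|\lambda\|^2$. Linear independence gives uniqueness. ∎

**Definition 2.3.** Let $H:\mathbb R^d\to\mathbb R^d$. A *template* with period $P>m$ and ratio $\theta\in(0,1)$ is a sequence of distinct nonzero points $x_0,x_1,\ldots$ with

$$x_{k+P}=\theta x_k,\qquad H(x_{k+P})=\theta H(x_k),$$

in which each step $k$ is of one of the following two kinds. Here $f_k=H(x_k)-x_k$.

- *Picard step:* $x_{k+1}=H(x_k)$, and $\langle f_j,f_k\rangle>\|f_k\|^2$ for all $j\in W_k\setminus\{k\}$.
- *Null step:* there are convex coefficients on $W_k$ with $\alpha_k>0$ and $\sum\alpha_jx_j=\sum\alpha_jH(x_j)=x_{k+1}$.

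We require step $k$ to be a Picard step whenever $k\bmod P<m$.

In a null step $\sum\alpha_jf_j=0$. A template is thus an EDIIS iteration in which we choose how ties in (1.1) are broken. Additional coordinates can force those choices.

**Proposition 2.4.** *Suppose $H$ has Lipschitz constant less than $c$ and has a template with period $P$ and ratio $\theta$. Then there are a map $G$ on $\mathbb R^{d+m+1}$ with Lipschitz constant less than $c$ and a point $u_0$ such that* (1.1) *always has a unique solution and*

$$\lim_{k\to\infty}\|e_k\|^{1/k}=\theta^{1/P}.$$

*If $H$ is piecewise linear and $x_0,\ldots,x_{P-1}$ lie on distinct rays, then $G$ can be taken piecewise linear.*

*Proof.* Choose the coefficients $\alpha^k$ of the template periodically, with $\alpha^k_k=1$ in Picard steps. The window of a null step lies within one period, so no step puts weight on an earlier period.

Take linearly independent $\phi_0,\ldots,\phi_{m-1}\in\mathbb R^{m+1}$. For $m\le k<P$, choose $\phi_k$ independent of its $m$ predecessors, using Lemma 2.2 with $\alpha^k$ if step $k$ is null. Set $\phi_{k+P}=\theta\phi_k$ and define

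$$z_{k+1}=\sum_{j\in W_k}\alpha_j^k(z_j+\phi_j).$$

Since $z_P-z_0$ does not depend on $z_0$, we can choose $z_0$ so that $z_P=\theta z_0$. Induction then gives $z_{k+P}=\theta z_k$ for all $k$.

The assignment $x_k\mapsto z_k+\phi_k$ is Lipschitz. Indeed, by scaling it suffices to consider pairs of indices $i<j$ with $i<P$, and for each such $i$ the difference quotient has a finite limit as $j\to\infty$. Let $\Phi$ be a Lipschitz extension to $\mathbb R^d$. If the rays are distinct, take $\Phi$ from Lemma 2.1(a). Define

$$G(x,z)=(H(x),\eta\Phi(x)),\qquad u_k=(x_k,\eta z_k).$$

Then $F_k=(f_k,\eta\phi_k)$ and $u_{k+1}=\sum\alpha_j^kG(u_j)$. For small $\eta>0$ the Lipschitz constant of $G$ is less than $c$.

Up to scaling, the Picard steps involve finitely many strict inequalities. These remain true for the $F_j$ when $\eta$ is small, so (2.1) shows that $\alpha^k$ is the unique solution of (1.1). In a null step the squared objective is

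$$\Big\|\sum\beta_jf_j\Big\|^2+\eta^2\Big\|\sum\beta_j\phi_j\Big\|^2.$$

The coefficients $\alpha^k$ make the first term zero and uniquely minimize the second.

Thus $\{u_k\}$ is the EDIIS iteration. Both $u_k$ and $G(u_k)$ tend to zero, so $u^*=0$. The rate follows from $u_{k+P}=\theta u_k\ne0$. ∎

### 2.2. Large depth.

**Theorem 2.5.** *For each $c\in(0,1)$ there are $C$ and $m_0$ with the following property. For every $m\ge m_0$ there are a piecewise linear map $G$ on $\mathbb R^N$, with $N\le m+C\log^6m$ and Lipschitz constant less than $c$, and a point $u_0$ such that* (1.1) *always has a unique solution and $\rho=\lim_k\|e_k\|^{1/k}$ satisfies*

$$\rho^{m+1}\ge c\left(1-C\,\frac{\log\log m}{\log m}\right).\tag{2.2}$$

*Together with* (1.2), *this proves* (1.3).

The idea is to arrange nearly unit vectors in trees. Each vector is mapped to $q$ times its parent, with $q$ near $c$, and the children of a node average to that same point. The residuals of the children then cancel. Null steps can climb one level of the trees in about $m$ iterations while shrinking the error only by about $q$. The roots form a simplex, inside which we place a smaller copy of all the leaves. That costs a factor polynomial in the height of the trees, which is negligible per level.

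*Proof.* Throughout, $m$ is large in terms of $c$. Set

$$b=\lceil4/c^2\rceil,\quad L=\Big\lfloor\frac{\log m}{2\log b}\Big\rfloor,\quad d=L^6,\quad q=c(1-1/L),\quad p=c(1-2/L).$$

**Step 1, the trees.** Take $d+1$ complete $b$-ary trees of height $L$, and write $\pi w$ for the parent of a node $w$. We need unit vectors $\xi_w\in\mathbb R^d$, one for each node, and one more unit vector $v$, with all pairwise inner products at most $L^{-2}$ in modulus.

For the roots use the vertices of a regular simplex centered at zero. Their inner products are $-1/d$, and their convex hull contains the ball of radius $1/d$ about zero. Choose the other vectors independently and uniformly from $\{\pm d^{-1/2}\}^d$. This is the usual source of nearly orthogonal vectors in dimension reduction (cf. [8]). Hoeffding's inequality [7] gives

$$\Pr(|\langle\xi,y\rangle|>t)\le2e^{-dt^2/2}$$

for such a vector $\xi$ and a fixed unit vector $y$. There are $e^{O(L)}$ pairs, each failing with probability at most $2e^{-L^2/2}$, so a suitable choice exists.

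Let $\sigma^2=(1-q^2)b/(b-1)$. Put $y_w=\xi_w$ at the roots, and otherwise

$$y_w=qy_{\pi w}+\sigma\Big(\xi_w-\frac1b\sum_{w':\,\pi w'=\pi w}\xi_{w'}\Big).\tag{2.3}$$

The vectors at the children of a node $w$ have mean $qy_w$.

If the $\xi_w$ were orthonormal, then $\langle y_w,y_{w'}\rangle$ would equal

$$\Gamma(w,w')=\begin{cases}q^{\operatorname{dist}(w,w')}&\text{if the nodes are equal or one is an ancestor of the other},\\ \nu q^{\operatorname{dist}(w,w')}&\text{for other pairs in the same tree},\\0&\text{for different trees},\end{cases}$$

where $\operatorname{dist}$ is distance in the tree and $\nu=(bq^2-1)/((b-1)q^2)\in[0,1]$. For distinct nodes that are not roots, this formula gives

$$\Gamma(w,w')\le q,\qquad\Gamma(\pi w,\pi w')\ge\Gamma(w,w').\tag{2.4}$$

The coefficients of $y_w$ in terms of the $\xi$'s have $\ell^1$ norm at most $1+2\sigma/(1-q)\le4/(1-c)$. Hence, with $\epsilon=16(1-c)^{-2}L^{-2}$,

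$$|\langle y_w,y_{w'}\rangle-\Gamma(w,w')|\le\epsilon,\qquad|\langle y_w,v\rangle|<\epsilon.\tag{2.5}$$

**Step 2, the starting directions.** Let $n=m+4d+1$, and let $\zeta_1,\ldots,\zeta_d$ be a basis of very short vectors. Put $a_0=\cdots=a_m=v$ and $a_n=a_{n+1}=-v$, and let $a_{m+1},\ldots,a_{n-1}$ be

$$v+\zeta_1,\ v,\ v-\zeta_1,\ v,\ \ldots,\ v+\zeta_d,\ v,\ v-\zeta_d,\ v.$$

Sums of the pairs $(a_j,a_{j+1})$, $m\le j\le n$, include all $(\pm\zeta_i,0)$ and $(0,\pm\zeta_i)$. These pairs therefore positively span $\mathbb R^{2d}$, meaning that every vector is a nonnegative combination of them.

Positive spanning is an open condition. We may thus perturb $a_0,\ldots,a_{n-1}$ so that they lie on distinct rays. We keep them close enough to $v$ that

$$|\langle a_i,a_j\rangle-1|<\epsilon\quad(i,j<n),\qquad|\langle y_w,a_j\rangle|<\epsilon\quad(j\le n).\tag{2.6}$$

Set $A=\{a_m,\ldots,a_n\}$.

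**Step 3, the map.** For $t\ge0$, define $H_0(ty_w)=tqy_{\pi w}$ when $w$ is not a root, and $H_0(ta_j)=0$. We estimate the Lipschitz constant of $H_0$.

Compare $x=sy_w$ with $x'=ty_{w'}$, where $w'\ne w$, or with $x'=ta_j$. Put $D=s^2+t^2-2st\Gamma(w,w')$ in the first case and $D=s^2+t^2$ in the second. By (2.4), $D\ge(1-c)(s^2+t^2)$, so $\epsilon(s+t)^2\le D/L$ for large $L$. Now (2.4)–(2.6) give

$$\|x-x'\|^2\ge(1-1/L)D,\qquad\|H_0(x)-H_0(x')\|^2\le q^2(1+1/L)D.$$

The rays are therefore distinct, and the squared difference quotient is at most $c^2(1-L^{-2})$. Taking $t=0$ covers two points on one ray. Pairs on the rays of the $a_j$ have equal images.

Extend $H_0$ by Lemma 2.1(b), and add a small map from Lemma 2.1(a). For sufficiently small $\gamma\in(0,1/4]$ we obtain a piecewise linear $H$, with Lipschitz constant less than $c$, such that

$$H(y_w)=qy_{\pi w}\quad(w\text{ not a root}),\qquad H(a_j)=\gamma a_{j+1}\quad(0\le j\le n).$$

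Write $r_j=H(a_j)-a_j$. For small $\gamma$ we have $1/2<\langle r_i,r_j\rangle<2$ when $i,j<n$. Consequently

$$\langle sr_i,tr_j\rangle>\|tr_j\|^2\quad\text{if }i,j<n\text{ and }s\ge4t>0.\tag{2.7}$$

**Step 4, points reachable by null steps.** For a finite set $X$, let

$$Z(X)=\big\{y:\ (y,y)\in\operatorname{int}\operatorname{conv}\{(x,H(x)):x\in X\}\big\}.$$

This set is open and convex, increases with $X$, and satisfies $Z(tX)=tZ(X)$ for $t>0$. The relation $y\in Z(X)$ survives small changes in $y$ and in the points of $X$.

An interior point of the convex hull of a finite family is a convex combination with all coefficients positive. Hence a null step can reach any point of $Z(X)$ as long as the points of $X$ are in the window. By Step 2,

$$0\in Z(X)\quad\text{if }X\text{ contains a positive multiple of each point of }A.\tag{2.8}$$

Let $Y_i$ be the set of $y_w$ at distance $i$ from a root. By (2.3), $\operatorname{conv}Y_i\supset q\operatorname{conv}Y_{i-1}$, so every $\operatorname{conv}Y_i$ contains the ball of radius $q^L/d$ about zero. Choose $\kappa>0$ with $\kappa A$ in this ball, and put $X_i=Y_i\cup\kappa A$ for $1\le i\le L$.

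Averaging over children shows that $\operatorname{conv}\{(x,H(x)):x\in X_i\}$ contains $(qy,qy)$ for all $y\in\operatorname{conv}Y_{i-1}$. By (2.8) it contains zero in its interior. Since $p<q$, it follows that $Z(X_i)\supset p\operatorname{conv}Y_{i-1}$. The points of $X_L$ have norm at most two, and so

$$pX_{i-1}\subset Z(X_i)\quad(2\le i\le L),\qquad\frac p{2d}X_L\subset Z(X_1).\tag{2.9}$$

**Step 5, the template.** Each $X_i$ has at most

$$\ell=(d+1)b^L+4d+2=O(\sqrt m\log^6m)$$

points. Put $B=m+1-\ell$, so that $B\ge\ell$. If a set $X$ occurs among the last $\ell$ terms constructed, it stays in the window for the next $B$ steps. We may then append any $B$ points of $Z(X)$ by null steps.

Begin with $x_k=\gamma^ka_k$ for $0\le k\le n$. Steps $0,\ldots,n-1$ are Picard steps by (2.7). By (2.8) there is $t_0\in(0,1)$ with $t_0X_L\subset Z(\{x_m,\ldots,x_n\})$.

A *block* for a set is a list of $B$ of its points, with repetitions, whose last $\ell$ entries include the whole set. Let $\lambda=p^L/(2d)$. By (2.9) we can append blocks for

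$$t_0X_L,\quad t_0pX_{L-1},\quad\ldots,\quad t_0p^{L-1}X_1,\quad t_0\lambda X_L,\quad t_0\lambda pX_{L-1},\quad\ldots.$$

Stop after $JL+1$ blocks, where $J$ is a positive integer. The last block is for $sX_L$, with $s=t_0\lambda^J$.

To close the period, use (2.8) to choose $0<t_2<t_1<1$, independent of $J$, with $t_1A\subset Z(X_L)$ and $t_2a_0\in Z(t_1A)$. Append $m+1$ further terms: first $st_1a_n$, then $st_1a_m,\ldots,st_1a_{n-1}$, and then copies of $st_2a_0$. All of $st_1A$ is still in the window, so one more null step reaches

$$x_P=\theta a_0,\qquad\theta=st_2/5,\qquad P=n+(JL+1)B+m+2.$$

Continue by $x_{k+P}=\theta x_k$.

The point $st_1a_n$ has left the window at step $P$. Every remaining earlier point in that window has the form $ta_j$ with $j<n$ and $t\ge5\theta$. By (2.7), steps $P,\ldots,P+n-1$ are Picard steps, and the pattern repeats.

Finally, perturb $x_{n+1},\ldots,x_{P-1}$, and their scaled copies, so that $x_0,\ldots,x_{P-1}$ lie on distinct rays. Small perturbations preserve the inclusions in the sets $Z$ and the strict inequalities of the Picard steps. We now have a template.

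**Step 6, the rate.** Proposition 2.4 gives a piecewise linear map in dimension $m+1+L^6$ with $\rho=\theta^{1/P}$. As $J\to\infty$,

$$(m+1)\log\rho\ \longrightarrow\ \frac{m+1}{B}\Big(\log p-\frac{\log(2d)}L\Big)=\log c-O\Big(\frac{\log L}L\Big).$$

A sufficiently large $J$ gives (2.2). ∎

### 2.3. Small contractivity constants.

**Theorem 2.6.** *For all $m\ge1$ and $c\in(0,1)$,*

$$c/100\le R_m(c)^m\le5c.$$

*The lower bound remains valid if only iterations with unique solutions of* (1.1) *are counted.*

*Proof.* **Step 1, the upper bound.** By (1.2) we may assume $c<1/5$. For $k\ge m$ let $M_k=\max_{k-m<j\le k}\|F_j\|$, a maximum that omits the oldest residual. The optimal value in (1.1) is at most $\|F_k\|$, so

$$\alpha^k_{k-m}\|F_{k-m}\|\le\|F_k\|+\sum_{j>k-m}\alpha_j^k\|F_j\|\le2M_k.$$

Using $(1-c)\|e_j\|\le\|F_j\|\le(1+c)\|e_j\|$, we obtain

$$\|F_{k+1}\|\le c(1+c)\sum_j\alpha_j^k\|e_j\|\le\frac{3c(1+c)}{1-c}M_k\le5cM_k.$$

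Thus $M_k$ is nonincreasing and $M_{k+m}\le5cM_k$, which proves the upper bound.

**Step 2, scalar null steps.** For $m=1$ the lower bound follows from $G(u)=cu$. Let $m\ge2$ and $\gamma=0.165c$. We construct a template in $\mathbb R$. Each point $x$ receives a label $s\in\{0,\pm1,\pm2\}$, and we set $H(x)=\gamma sx$. The *type* of a point consists of its sign and its label.

If $x>0>y$ have labels $s\ne t$, the convex combination that cancels their residuals produces the secant point

$$S(x,y)=\frac{\gamma(s-t)\,x|y|}{(1-\gamma s)x+(1-\gamma t)|y|}.$$

It has the sign of $s-t$. Since $\gamma<1/6$,

$$\tfrac38\gamma|s-t|\min(x,|y|)<|S(x,y)|<\tfrac32\gamma|s-t|\min(x,|y|).\tag{2.10}$$

Any combination with zero residual can be changed arbitrarily little to give the newest point positive weight. To do so, mix it with a combination that cancels the newest residual against one of opposite sign. We make this change when necessary. It is harmless because the ranges prescribed below are open.

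**Step 3, the recursion.** We keep the last three points $(x,y,z)$ in one of the following states, with $r=\min(|y|,|z|)$ the smallest modulus so far.

| State | $x$ | $y$ | $z$ |
|---|---|---|---|
| I | $(-,1)$ | $(-,-1)$ | $(+,0)$ |
| II | $(+,0)$ | $(-,-1)$ | $(+,-2)$ |
| III | $(+,-2)$ | $(+,2)$ | $(-,1)$ |

Start with $x_k=-\gamma^k$ for $0\le k\le m$, with label $1$ for $k<m$ and label $-1$ for $k=m$. Give $x_{m+1}=\gamma^{m+1}$ the label $0$. Steps $0,\ldots,m$ are Picard steps, and we are in state I with $r=\gamma^{m+1}$.

Each state contains two pairs of opposite sign, and the table shows that their secant points have opposite signs. By (2.10) and convexity, every point of $[-3\gamma r/8,3\gamma r/8]$ is produced by a combination with zero residual while $x,y,z$ are in the window. This holds for the next $m-1$ steps. The secant point of $y$ and $z$ is available for one more step. Its sign is that of $z$ in the next state, in the cyclic order I, II, III.

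We can therefore append, by null steps,

- $m-2$ distinct points of the same type as $z$, with moduli in $(\gamma r/8,3\gamma r/16)$;
- a point $y'$ with modulus in $(cr/100,\gamma r/16)$;
- a point $z'$ near the secant point of $y$ and $z$, with modulus in $(3\gamma r/8,3\gamma r/2)$.

Here $y'$ and $z'$ are given the types required by the next state. The point preceding $y'$ has the type of $z$, also when $m=2$. So after $m$ steps we are in the next state, with $r'>cr/100$.

**Step 4, closing the period.** After $3J$ rounds we are again in state I. Append a negative point $w_1$ with modulus in $(\gamma r/4,3\gamma r/8)$, followed by $w_{i+1}=S(z,w_i)$ for $1\le i\le m$. Give all these points the label $1$. They are negative, and (2.10) gives $3\gamma/8<|w_{i+1}/w_i|<1/4$.

Put $x_P=w_{m+1}=-\theta$ and continue by $x_{k+P}=\theta x_k$, repeating the labels. At step $P$ the point $z$ has left the window, and the remaining residuals are positive and strictly decreasing. Hence steps $P,\ldots,P+m$ are Picard steps. We have a template with

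$$P=3Jm+2m+2,\qquad\theta\ge(\gamma^2/4)^{m+1}(c/100)^{3J}.$$

By construction, two points of equal sign and different labels have moduli that differ by a factor of at least two. Their difference quotient for $H$ is at most $6\gamma$. For all other pairs it is at most $2\gamma$. Thus $H$ extends to $\mathbb R$ with Lipschitz constant at most $6\gamma<c$. Apply Proposition 2.4 and let $J\to\infty$. ∎

### 2.4. A uniform estimate.

Neither preceding theorem shows a slowdown when $m$ is fixed and $c\to1$. That case needs a different example, in which the residuals are nearly parallel.

**Theorem 2.7.** *There is an absolute $c_0<1$ with the following property. For each $c\in(c_0,1)$ there are a $c$-contraction of $\mathbb R^2$ and a point $u_0$ such that, for every $m\ge2$, problem* (1.1) *always has a unique solution and the r-factor is at least $c^{200/(m+2)}$. Consequently* (1.5) *holds for all $m\ge1$ and $c\in(0,1)$, with an absolute constant $K$.*

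*Proof.* Write $c^2=1-7\epsilon$ and $\theta=1-600\epsilon$. All smallness conditions on $\epsilon$ below are independent of $m$.

**Step 1, the data.** For $1\le j\le4$ let $f_j=(1-\epsilon\psi_j,\sqrt\epsilon\,\phi_j)$, where

$$\psi=(0,10,120,99),\qquad\phi=(-10,0,10,8).$$

The point of least norm on the line through $f_1$ and $f_3$ is $h=\tau f_1+(1-\tau)f_3$, with $\tau=1/5+O(\epsilon)$. Define

$$p_1=-\frac{f_1+f_2+f_3}{1-\theta},\quad p_2=p_1+f_1,\quad p_3=p_2+f_2,\quad p_4=\tau p_2+(1-\tau)\theta p_1,$$

and set $G(\theta^np_j)=\theta^n(p_j+f_j)$ for $n\ge0$. Then $G(p_3)=\theta p_1$, the second coordinate of $p_1$ is zero, and

$$p_j-p_1=\big(t_j+O(\epsilon),\ \sqrt\epsilon\,(\chi_j+O(\epsilon))\big),$$

where $t=(0,1,2,2.6)$ and $\chi=(0,-10,-10,-2)$.

**Step 2, contractivity.** For differences between two of the $p_j$,

$$\|\Delta p\|^2-\|\Delta G\|^2=\epsilon\big(2\Delta t\,\Delta\psi-2\Delta\chi\,\Delta\phi-(\Delta\phi)^2\big)+O(\epsilon^2).$$

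For the pairs $12,13,14,23,24,34$, the coefficient of $\epsilon$ is

$$120,\quad480,\quad262.8,\quad120,\quad92.8,\quad2.8,$$

respectively. Each exceeds $7(\Delta t)^2$, so $\|\Delta G\|\le c\|\Delta p\|$ for small $\epsilon$.

By scaling, it remains to compare $p_i$ with $\theta^np_j$ for $n\ge1$. Put $s=(1-\theta^n)/(1-\theta)\ge1$. The first coordinate of $\theta^np_j-p_i$ is

$$D=s(3-130\epsilon)+\theta^nt_j-t_i+O(\epsilon)\in[s/3,6s].$$

The first coordinate of $f_i-\theta^nf_j$ is a number $E\in[480\epsilon s,720\epsilon s]$, so $E\le D/10$ for small $\epsilon$. All prescribed values of $G$ have second coordinate in $[-10\sqrt\epsilon,7\sqrt\epsilon]$. Therefore

$$\|\Delta G\|^2\le(D-E)^2+289\epsilon\le D^2-912\epsilon sD+289\epsilon\le(1-7\epsilon)D^2,$$

where the last step uses $289\le867sD$ and $7D^2\le42sD$. Extend $G$ by Kirszbraun's theorem. Its fixed point is zero.

**Step 3, the iteration.** The table lists the limit of $\langle f_j-g,g\rangle/\epsilon$ as $\epsilon\to0$ for four choices of $g$. At the zero entries the inner product is exactly zero.

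| $g$ | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $f_1$ | 0 | −110 | −320 | −279 |
| $f_2$ | 10 | 0 | −110 | −89 |
| $h$ | 0 | 50 | 0 | 9 |
| $f_3$ | −80 | 10 | 0 | 1 |

Start at $u_0=p_1$ and apply (2.1). The first two rows give $u_1=p_2$ and $u_2=p_3$. The third row gives $u_3=\cdots=u_{m+1}=p_4$. Then $p_1$ leaves the window, and the fourth row gives $u_{m+2}=\theta p_1$.

Replacing $f_j$ by $\theta^{-1}f_j$ adds $600$ to every entry. Residuals from the previous period therefore receive no weight. The minimizers are unique, and $u_{k+m+2}=\theta u_k$. The r-factor is $\theta^{1/(m+2)}$, and $\theta\ge c^{200}$ for small $\epsilon$.

For $c\le c_0$ we have $c/100\ge c^{K_0}$, where $K_0=1+\log100/\log(1/c_0)$. Theorem 2.6 then gives $R_m(c)\ge c^{2K_0/(m+1)}$. Since also $R_1(c)\ge c$, we may take $K=\max(200,2K_0)$. ∎

Smoothness restores the asymptotic r-factor $c$ by [5]. It does not help with estimates that, like (1.2), are uniform in the map.

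**Corollary 2.8.** *Fix $m$ and $c$. Suppose that $\|e_k\|\le M\hat c^{\,k}\|e_0\|$ for all EDIIS($m$) iterations on $C^\infty$ $c$-contractions, with $M$ and $\hat c$ depending only on $m$ and $c$. Then the lower bounds in* (1.4), (1.5), *and, for $m\ge m_0$,* (2.2) *also hold for $\hat c$.*

*Proof.* Consider an iteration for a map $G$ with Lipschitz constant less than $c$, and fix $k$. On a small ball about each $u\in\{u^*,u_0,\ldots,u_k\}$, prescribe the constant value $G(u)$. This assignment is $c$-Lipschitz if the radius is small enough. Extend it and mollify with a smaller radius. The result is a smooth $c$-contraction with the same fixed point and the same first $k$ steps.

Since $k$ is arbitrary, the r-factor of the original iteration is at most $\hat c$. Apply this to Theorem 2.5, and to Theorems 2.6 and 2.7 with constants increasing to $c$. ∎

## 3. Numerical example.

The constants in section 2 are large, but the slowdown is already visible at small depths. Identify $\mathbb R^2$ with $\mathbb C$. Given $\mu$, put $\lambda=(20\mu-3)/17$ and prescribe

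$$G(\mu^n)=\lambda\mu^n,\qquad G(\lambda\mu^n)=\frac{14\lambda+3}{17}\mu^n\qquad(n\ge0).$$

For $\mu=-1/16$ we have $\lambda=-1/4$, and the slopes between neighboring points have moduli $49/204$ and $274/1071$. Both are less than $0.26$. The Lipschitz constant is continuous in $\mu$ near this value, since by scaling one point of each pair can be taken to be $1$ or $\lambda$. Take $\mu=-e^{i\vartheta}/16$ with $\vartheta\ne0$ small, and extend $G$ to a $0.26$-contraction of the plane.

The residuals at $1$, $\lambda$, and $\mu$ are $f$, $-3f/17$, and $\mu f$, where $f=\lambda-1$. Starting from $u_0=1$, we get $u_1=\lambda$. The first two residuals cancel, giving $u_2=\mu$. Because $\mu$ is not real, no combination with zero residual can use the new point. Hence

$$u_2=\cdots=u_{m+1}=\mu.$$

When $u_0$ leaves the window, (2.1) selects $u_{m+2}=G(\mu)=\lambda\mu$, and the pattern repeats. Every choice of minimizers gives $u_{k+m+1}=\mu u_k$. Table 3.1 follows from this formula.

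**Table 3.1.** *Convergence for a planar contraction with $c=0.26$.*

| Method | r-factor | Iterations to reduce the error by $10^{-12}$ |
|---|---|---|
| Picard | at most 0.26 | at most 21 |
| EDIIS(1) | 0.25 | 20 |
| EDIIS(3) | 0.50 | 38 |
| EDIIS(7) | 0.71 | 74 |
| EDIIS(15) | 0.84 | 146 |

## 4. Conclusions.

The dependence on depth in the global estimate of [5] is a property of EDIIS itself. Over Euclidean contractions, the worst-case number of iterations per digit has order $(m+1)/\log(1/c)$, uniformly in $m$ and $c$. For fixed $c$ and large $m$ the estimate has the correct leading constant, even for piecewise linear maps. As $c\to0$, the sharp exponent is $1/m$.

These are worst-case results for residual minimization with a full sliding window. They do not describe typical initial iterates, the energy-minimizing form of the method, or adaptive choices of depth. We do not know whether the error term in (2.2) has the best possible order, or whether (1.3) holds in a fixed dimension.
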